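# A Short Proof That Confounding Can Preserve the Ranking of Causal Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interventions are often allocated by ranking individuals on effects estimated from confounded data. Fernández-Loría and Provost (2025) give conditions under which the confounded estimand orders individuals as the true conditional effect does. We give a simpler, self-contained proof of their theorem under the same assumptions. Selection enters the estimand through two terms, and we write each as a weighted average of a monotone function over a half-line. The theorem follows because such an average moves in the same direction as the endpoint of the half-line. No conditional mean is differentiated, and no outside result on truncated or log-concave distributions is needed.

**Keywords:** causal decision making • confounding bias • effect ranking • truncated means • log-concavity

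## 1. Introduction

A decision maker who can treat only part of a population needs to know who responds most. A biased score can answer that question if it puts individuals in the right order. It is therefore useful to know when confounding leaves the order intact, and why.

Fernández-Loría and Provost (2025), hereafter FP, address this question for treatments assigned by a latent index. Their Theorem 2 shows that the order survives when the direction of confounding agrees, in a precise sense, with the prevalence of treatment. We take this to be their main theorem. It underlies their diagnostic tests, and its proof occupies most of their Appendix D. Their Theorem 1 compares two normal tail probabilities, and we include it for completeness.

This paper makes two contributions:

1. We replace the longest step in the proof of the ranking theorem with one identity. That step concerns the gap between the mean latent index of the treated and that of the untreated. The identity exhibits this gap as a tail average of an increasing function.
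2. We obtain a complete proof from a single fact about averages. The same fact covers the other analytical step, which FP attribute to log-concavity without further argument.

Section 2 sets up the problem and reviews related work. Section 3 states the comparison of normal estimates. Section 4 states the ranking theorem and explains the idea of the proof. Section 5 compares the proof with the original. All proofs are in the appendix.

## 2. Causal Estimation Under Selection

### 2.1. True and Confounded Effects

Each individual has features $\boldsymbol X$, a baseline outcome $Y^0$, a treatment effect $Y^\Delta$, and an unobserved treatment propensity $U$ (the latent index). The treatment and the observed outcome are

$$T=\mathbf 1[U>0],\qquad Y=Y^0+TY^\Delta. \tag{1}$$

We compare the conditional average treatment effect (CATE) $h$ with its confounded estimand $c$:

$$h(\boldsymbol x)=\mathbb E[Y^\Delta\mid \boldsymbol X=\boldsymbol x],\qquad c(\boldsymbol x)=\mathbb E[Y\mid T=1,\boldsymbol X=\boldsymbol x]-\mathbb E[Y\mid T=0,\boldsymbol X=\boldsymbol x]. \tag{2}$$

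### 2.2. Closely Related Work

The model, both theorems, and the plan of studying the two selection terms separately are due to FP. Expressing selection bias through truncated means is standard (Heckman 1979). Jung et al. (2018) use the ordering of truncated means to show that risk rankings can survive unmeasured confounding.

Both monotonicity facts behind the ranking theorem are known. The first is the monotonicity of mean residual life for log-concave densities (Heckman and Honoré 1990, Bagnoli and Bergstrom 2005). Our proof of it is a version of the standard one.

The second concerns the gap between the means above and below a cutoff. Jewitt (2004), in notes that we know only through later accounts, shows that this gap is quasi-convex for unimodal densities, without assuming symmetry. The result is used in the economics of reputation and certification (Bénabou and Tirole 2006, Harbaugh and Rasmusen 2018). FP prove the symmetric case directly in their Lemma D.2. Nistor and Popescu (2026) study a related quantity, the between-group variance created by a cutoff. Citing Jewitt's result would shorten FP's argument only by moving its hardest step elsewhere, so we prove what we need.

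The fact about averages that we use is also classical. It is the integral form of the monotone l'Hôpital rule (Pinelis 2006, Estrada and Pavlović 2017). Our contribution is the representation of the gap, in Equation (9), to which this fact applies directly. We know of no earlier use of that representation for this purpose.

## 3. Bias and Variance in Threshold Decisions

Fix the features, and suppose we treat when an estimate of $h$ is at least a threshold $\tau$. Let $m=h-\tau\neq0$. The decision error is the probability of deciding differently than we would with $h$, multiplied by a positive cost that does not depend on the estimate. The following result compares an observational model (OM) with an experimental model (EM).

**Theorem 1** (FP, Theorems 1 and A.1)**.** *Let $\hat h_{OM}$ and $\hat h_{EM}$ be normal with means $h-b_{OM}$ and $h-b_{EM}$ and positive variances, and let $\gamma=\mathrm{Var}[\hat h_{OM}]/\mathrm{Var}[\hat h_{EM}]$. Then OM has the lower decision error if and only if*

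$$\frac{b_{OM}}{m}<1+\left(\frac{b_{EM}}{m}-1\right)\sqrt\gamma. \tag{3}$$

*When EM is unbiased, this reads $b_{OM}/m<1-\sqrt\gamma$.*

The proof is the normal calculation of Friedman (1997) that FP also use, and we claim no new idea for it. It plays no part in what follows.

## 4. Ranking Effects in the Presence of Confounding

### 4.1. When Is the Ranking Preserved?

We use the three assumptions of FP without change.

**4.1.1. Assumption 1: Mean-Shifted Sigmoid Treatment Propensity.** The propensity is $U=\mu(\boldsymbol X)+\xi$, where $\xi$ is independent of $\boldsymbol X$ and has mean zero. Its density $f$ is even and log-concave, with $f'>0$ on $(-\infty,0)$ and $f'<0$ on $(0,\infty)$.

In particular, $f$ is positive and continuous. If $F$ is its distribution function, symmetry gives $F(-t)=1-F(t)$ and $\mathbb P[T=1\mid\boldsymbol X]=F(\mu(\boldsymbol X))$.

**4.1.2. Assumption 2: Linear Dependence on Confounder.**

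$$\mathbb E[Y^0\mid U,\boldsymbol X]=\alpha_0^b+\alpha_u^bU+\alpha_x^b(\boldsymbol X),\qquad \mathbb E[Y^\Delta\mid U,\boldsymbol X]=\alpha_0^\Delta+\alpha_u^\Delta U+\alpha_x^\Delta(\boldsymbol X). \tag{4}$$

**4.1.3. Assumption 3: Consistent Moderation.** For all $\boldsymbol x_i$ and $\boldsymbol x_j$,

$$\mu(\boldsymbol x_i)>\mu(\boldsymbol x_j)\ \Rightarrow\ \alpha_u^\Delta\big(\alpha_x^\Delta(\boldsymbol x_i)-\alpha_x^\Delta(\boldsymbol x_j)\big)\ge0. \tag{5}$$

**Theorem 2** (FP, Theorem 2)**.** *Suppose that Assumptions 1–3 hold and that every individual satisfies*

$$\alpha_u^\Delta\alpha_u^b\big(\mathbb P[T=1\mid\boldsymbol X]-0.5\big)>0. \tag{6}$$

*Then, for any individuals $i$ and $j$, the differences $c(\boldsymbol x_i)-c(\boldsymbol x_j)$ and $h(\boldsymbol x_i)-h(\boldsymbol x_j)$ have the same sign. In particular, whoever has the larger confounded estimand has the larger CATE.*

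### 4.2. Why Is the Ranking Preserved?

Selection affects $c$ through the mean propensity of the treated and through the gap between the treated and the untreated. At $\mu=\mu(\boldsymbol x)$, these are

$$r(\mu)=\mathbb E[\mu+\xi\mid\xi>-\mu],\qquad g(\mu)=\mathbb E[\xi\mid\xi>-\mu]-\mathbb E[\xi\mid\xi\le-\mu]. \tag{7}$$

The appendix shows that

$$r(\mu)=\frac{\int_{-\infty}^{\mu}F(t)\,dt}{\int_{-\infty}^{\mu}f(t)\,dt}, \tag{8}$$

$$g(\mu)=\frac{\int_{|\mu|}^{\infty}t\,f(t)\,dt}{\int_{|\mu|}^{\infty}(2F(t)-1)\,f(t)\,dt}. \tag{9}$$

A ratio of integrals is an average of the ratio of the integrands, weighted by the integrand of the denominator. Thus, $r$ averages $F/f$ over $t<\mu$, and $g$ averages $t/(2F(t)-1)$ over $t>|\mu|$. The first function is nondecreasing because $f$ is log-concave. The second is increasing because $f$ falls away from zero. Hence, $r$ moves with $\mu$, and $g$ moves with $|\mu|$. Condition (6) places everyone on the side of zero where the two terms push $c$ in the same direction.

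## 5. Discussion

### 5.1. Comparison with the Original Proof

To control the gap, FP differentiate the two truncated means and reduce the sign of the result to an inequality for their sum. They prove that inequality by combining a chord bound for $F$, Jensen's inequality, and a computation of $\mathbb E[F(\xi)\mid\xi>\mu]$. They then repeat these steps for negative $\mu$. Equation (9) replaces the whole sequence and covers both signs at once. Deriving it takes only the symmetry of $f$ and the formula $p(1-p)=\int_p^1(2v-1)\,dv$.

### 5.2. Role of the Assumptions

The proof uses the shape of $f$ only to establish two properties: $F/f$ is nondecreasing, and $(2F(t)-1)/t$ is strictly decreasing for $t>0$. Theorem 2 therefore holds for any positive, continuous, even density that has a finite mean and these two properties. In addition, Conditions (5) and (6) are needed only for the two individuals being compared. If (6) holds for just part of the population, the ranking is still correct within that part.

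## Appendix A. Proofs

**Lemma A.1.** *Let $k(\boldsymbol x)=\alpha_0^\Delta+\alpha_x^\Delta(\boldsymbol x)$ and $\mu=\mu(\boldsymbol x)$. Under Assumptions 1 and 2,*

$$h(\boldsymbol x)=k(\boldsymbol x)+\alpha_u^\Delta\mu,\qquad c(\boldsymbol x)=k(\boldsymbol x)+\alpha_u^\Delta r(\mu)+\alpha_u^b g(\mu). \tag{A.1}$$

**Proof.** Given $\boldsymbol X=\boldsymbol x$, the propensity $U$ is distributed as $\mu+\xi$. Averaging (4) over $U$ gives the formula for $h$. Because $T$ is a function of $U$,

$$\mathbb E[Y\mid U,\boldsymbol X=\boldsymbol x]=\alpha_0^b+\alpha_x^b(\boldsymbol x)+\alpha_u^bU+T\big(k(\boldsymbol x)+\alpha_u^\Delta U\big).$$

The mean of this expression given $U>0$, minus its mean given $U\le0$, is the formula for $c$. □

**Lemma A.2.** *Under Assumption 1, $r$ is nondecreasing, and $g$ is a strictly increasing function of $|\mu|$.*

**Proof.** We use the following fact. With a fixed positive weight function, the average of a nondecreasing function over an interval cannot fall when either endpoint moves right, and it rises if the function is strictly increasing. To see this, cut an interval in two. The average over the left piece is at most the average over the right piece, and the average over the whole lies between them. These comparisons are strict for a strictly increasing function.

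*The function $r$.* By symmetry, $\mathbb P[\mu+\xi>s]=F(\mu-s)$. Integrating over $s>0$ and dividing by $F(\mu)$ gives (8). So $r(\mu)$ is the average over $(-\infty,\mu)$, with weight $f$, of

$$\frac{F(t)}{f(t)}=\int_0^\infty\frac{f(t-s)}{f(t)}\,ds.$$

For each $s>0$, concavity of $\log f$ makes $\log f(t-s)-\log f(t)$ nondecreasing in $t$. Hence, $F/f$ is nondecreasing, and so is $r$.

*The function $g$.* We have

$$
\begin{aligned}
g(\mu)&=\left(\frac1{F(\mu)}+\frac1{1-F(\mu)}\right)\int_{-\mu}^\infty tf(t)\,dt\\
&=\frac{\int_{|\mu|}^\infty tf(t)\,dt}{F(|\mu|)\big(1-F(|\mu|)\big)}\\
&=\frac{\int_{|\mu|}^\infty tf(t)\,dt}{\int_{|\mu|}^\infty(2F(t)-1)f(t)\,dt}.
\end{aligned}
$$

The first line uses $\mathbb E[\xi]=0$, the second uses the symmetry of $f$, and the third uses $(F^2-F)'=(2F-1)f$. This proves (9). So $g(\mu)$ is the average over $(|\mu|,\infty)$, with positive weight $(2F-1)f$, of

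$$\frac{t}{2F(t)-1}=\left(2\int_0^1f(st)\,ds\right)^{-1}.$$

This function is strictly increasing for $t>0$ because $f$ is strictly decreasing there. Hence, $g$ is strictly increasing in $|\mu|$. □

**Proof of Theorem 2.** Negating both $Y^0$ and $Y^\Delta$ negates $h$, $c$, and every $\alpha$, which changes neither the hypotheses nor the conclusion. Because (6) excludes $\alpha_u^\Delta=0$, we may therefore assume $\alpha_u^\Delta>0$. Condition (6) then says that $\mu(\boldsymbol x)$ has the sign of $\alpha_u^b$.

Write $\mu_i=\mu(\boldsymbol x_i)$ and $\mu_j=\mu(\boldsymbol x_j)$, and label the individuals so that $\mu_i\ge\mu_j$. If $\mu_i=\mu_j$, then both differences equal $k(\boldsymbol x_i)-k(\boldsymbol x_j)$ by (A.1).

If $\mu_i>\mu_j$, then $k(\boldsymbol x_i)\ge k(\boldsymbol x_j)$ by Assumption 3. Moreover, either $\alpha_u^b>0$ and $0<\mu_j<\mu_i$, or $\alpha_u^b<0$ and $\mu_j<\mu_i<0$. In both cases, Lemma A.2 gives

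$$r(\mu_i)\ge r(\mu_j)\qquad\text{and}\qquad\alpha_u^bg(\mu_i)>\alpha_u^bg(\mu_j).$$

By (A.1), both differences are positive. □

**Proof of Theorem 1.** Let $\hat h$ be normal with mean $h-b$ and standard deviation $\sigma$. Up to a null event, the decision is wrong exactly when $(\hat h-\tau)/m<0$. This ratio is normal with mean $1-b/m$ and standard deviation $\sigma/|m|$. The decision error is thus a strictly decreasing function of $(1-b/m)/\sigma$. So OM has the lower error exactly when $1-b_{OM}/m>(1-b_{EM}/m)\sqrt\gamma$, which is (3). □
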